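# Sharp Thresholds for the Equivalence of Planted Cluster Models and Independent Degree Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In the binary symmetric stochastic block model and the planted dense subgraph model with edge probabilities $a\log n/n$ and $b\log n/n$, the exact recovery threshold is determined by $n$ degree tests, each of which decides one vertex when the labels of all the others are revealed. We ask when the graph is asymptotically equivalent, in Le Cam's sense, to independent copies of these tests. The two directions have different sharp thresholds. The tests can be simulated from the graph if and only if the signal exceeds one third of the exact recovery threshold. The graph can be simulated from the tests above a second explicit threshold, strictly between one third and one half, and not below it. In the block model, the second threshold also determines when an assortative graph can be turned into its disassortative counterpart with the same hidden partition.

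## 1 Introduction

Community detection asks what a random graph reveals about a hidden grouping of its vertices. We consider the two models studied by Hajek, Wu and Xu [10]. A label vector $\xi\in\{0,1\}^n$ with $|\xi|=K$ ones is fixed. The edges of a graph $G$ are drawn independently, with probability $p=a\log n/n$ or $q=b\log n/n$, where $a\ne b$ are positive constants:

- **Binary symmetric stochastic block model (SBM):** $n$ is even, $K=n/2$, and the probability is $p$ exactly when $\xi_i=\xi_j$.
- **Planted dense subgraph model (PDS):** $K=\lfloor\rho n\rfloor$ with $0<\rho<1$ fixed, and the probability is $p$ exactly when $\xi_i=\xi_j=1$.

With $\tau^*=(a-b)/\log(a/b)$, put
$$
I=\frac{(\sqrt a-\sqrt b)^2}{2}\quad\text{(SBM)},\qquad I=\rho\Big(a-\tau^*\log\frac{ea}{\tau^*}\Big)\quad\text{(PDS)}.
$$

**Theorem 1** ([1, 15, 10]). *In either model, if $I>1$, a semidefinite program recovers the clusters with probability tending to one. If $I<1$, no estimator does.*

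The exponent $I$ comes from a test on a single vertex. When the other labels are revealed, the evidence that the adjacency matrix $A$ carries about $\xi_i$ is the *score*
$$
D_i=\sum_jA_{ij}(2\xi_j-1)\quad\text{(SBM)},\qquad D_i=\sum_jA_{ij}\xi_j\quad\text{(PDS)}.
$$
Up to one summand, $D_i$ has the law $P_{\xi_i}$ defined as follows. Let $B_p\sim\mathrm{Binom}(K,p)$ and $B_q\sim\mathrm{Binom}(K,q)$ be independent. Then $P_1$ and $P_0$ are the laws of $B_p-B_q$ and $B_q-B_p$ in the SBM, and of $B_p$ and $B_q$ in the PDS. Both the dual certificates and the converse in [10] are built from the scores.

The scores are neither observable nor independent, yet Theorem 1 is exactly what one would obtain if they were both. This paper asks how literally that picture can be taken. Let $\mathcal G$ be the experiment of observing $G$, and let $\mathcal Z$ be the experiment of observing independent variables
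$$
Z_i\sim P_{\xi_i},\qquad i=1,\dots,n.
$$
In the SBM the parameter is the unordered partition, so there we multiply the vector $Z$ by one independent fair sign. For experiments $\mathcal E=(\mathcal E_\xi)$ and $\mathcal F=(\mathcal F_\xi)$, Le Cam's deficiency [14] is
$$
\delta(\mathcal E,\mathcal F)=\inf_{\mathsf T}\max_{|\xi|=K}\mathrm{TV}(\mathsf T\mathcal E_\xi,\mathcal F_\xi),
$$
where the Markov kernel $\mathsf T$ may depend on $n,K,a,b$ but not on $\xi$. If both deficiencies vanish, the experiments are *asymptotically equivalent*, and every decision problem with bounded loss has asymptotically the same risks in both. For $I>1$ equivalence is immediate, since one can recover $\xi$ and draw a fresh sample. For $I<1$ the kernel must reproduce a law that depends on labels it cannot learn.

We find the threshold for each of the two deficiencies in both models. Equivalence persists well below exact recovery. When it first fails, the graph is strictly *more* informative than the $n$ tests, although each test was granted all the other labels.

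Earlier work relates the graph to single-vertex tests one loss function at a time. This was done for exact recovery by Mossel, Neeman and Sly [15] and Abbe and Sandon [2], and for the exponent of the misclassification rate by Zhang and Zhou [20] and Fei and Chen [9]. At bounded signal-to-noise ratio, the mutual information per vertex is described by a scalar channel [7]. Asymptotic equivalence is classical in nonparametric statistics [5, 16], and total variation reductions between planted problems are used to prove computational lower bounds [11, 4]. We are not aware of an earlier study of either deficiency between $\mathcal G$ and $\mathcal Z$ below the exact recovery threshold.

**Notation.** The edge set of $G$ is $E$. Positive constants $c,C$ depend only on $a,b,\rho$ and may change from line to line. The relations $\lesssim$ and $\asymp$ hide such constants. "With high probability" (w.h.p.) means with probability tending to one. Logarithms are natural and $0\log0=0$.

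## 2 Stochastic block model

The first result concerns the passage from the graph to the tests.

**Theorem 2.** *Under the SBM, $\delta(\mathcal G,\mathcal Z)\to0$ if $(\sqrt a-\sqrt b)^2>2/3$, and $\delta(\mathcal G,\mathcal Z)\to1$ if $(\sqrt a-\sqrt b)^2\le2/3$.*

For the opposite direction, define
$$
g=\max_{0\le s\le2/3}\frac{2\,(a+b-a^sb^{1-s}-a^{1-s}b^s)}{2-s}.\tag{1}
$$
Let $\mathcal G^-$ be the SBM with $a$ and $b$ interchanged. In [10] the cases $a>b$ and $a<b$ have the same threshold and are solved by programs that differ only in a sign. The next theorem also determines when they are the same statistical problem.

**Theorem 3.** *Under the SBM, if $g>1$, then $\mathcal G$, $\mathcal G^-$ and $\mathcal Z$ are asymptotically equivalent. If $g<1$, then $\delta(\mathcal Z,\mathcal G)$, $\delta(\mathcal G^-,\mathcal G)$ and $\delta(\mathcal G,\mathcal G^-)$ all tend to one.*

**Remark 1.** We show in the appendix that $2I<g<3I$, so the two thresholds never coincide. On the ray $a=4b$, the thresholds of Theorems 2, 3 and 1 are $b=2/3$, $b\approx0.728$ and $b=2$. In the limit $a/b\to1$, the condition $g>1$ becomes $(\sqrt a-\sqrt b)^2>(3+2\sqrt2)/8$.

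**Remark 2.** Suppose $a>b$ and $I>1/3$. Taking signs of the simulated tests gives an estimator whose errors, up to a global flip and $o(1)$ in total variation, are independent across all vertices. Each has probability exactly $\mathbb P\{B_p<B_q\}+\frac12\mathbb P\{B_p=B_q\}$. The error rates in [20, 9] match the exponent of this probability.

## 3 Planted dense subgraph model

To state the second threshold, we need the rate functions of $P_1$ and $P_0$ at the point $\tau\log n$:
$$
J_1(\tau)=\rho a-\tau\log\frac{e\rho a}{\tau},\qquad J_0(\tau)=\rho b-\tau\log\frac{e\rho b}{\tau},\qquad\tau\ge0.
$$
Put $m=\min(J_0,J_1)$ and $M=\max(J_0,J_1)$. The two functions cross at $\tau_0=\rho\tau^*$, and $M\ge I$ with equality only there. Call a pair of labels $(x,x')$ *repulsive* if $a>b$ and $x\ne x'$, or if $a<b$ and $x=x'$. Define
$$
g=\min_{\substack{\tau,\tau'\\(x,x')\text{ repulsive}}}\max\big\{M(\tau)+M(\tau'),\ 2J_x(\tau)+M(\tau'),\ M(\tau)+2J_{x'}(\tau')\big\}.\tag{2}
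$$
Again $2I<g<3I$. With the rate functions of the SBM, formula (2) reduces to (1); see the appendix.

**Theorem 4.** *Under the PDS, $\delta(\mathcal G,\mathcal Z)\to0$ if $I>1/3$, and $\delta(\mathcal G,\mathcal Z)\to1$ if $I\le1/3$.*

**Theorem 5.** *Under the PDS, $\delta(\mathcal Z,\mathcal G)\to0$ if $g>1$, and $\delta(\mathcal Z,\mathcal G)\to1$ if $g<1$.*

Both models therefore have four regimes:

- $I\ge1$: both experiments reveal the clusters.
- $I<1$ and $g>1$: neither does, but they are equivalent.
- $I>1/3$ and $g<1$: the graph simulates the tests, and the tests do not simulate the graph.
- $I\le1/3$: neither simulates the other.

We leave the boundary $g=1$ open, and we make no claim about the running time of the kernels.

The exponents have the following informal meaning. Among the vertices with score $\tau\log n$, about $n^{1-M(\tau)}$ carry the less likely label. A change to a fraction of these vertices is hidden by fluctuations if the fraction is below $n^{-(1-M(\tau))/2}$. A fraction $n^{-I}$ of the vertices have a neighbor whose label is in doubt, so their scores cannot be read from the graph. This is harmless when $I>(1-I)/2$.

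To simulate the graph one must also create its posterior correlations. Across an edge with repulsive labels, the errors at the two ends are negatively correlated. With independent inputs, this requires spending information at one end. The three terms of (2) represent three ways out: the two ends are never wrong together, the cost is hidden at one end, or it is hidden at the other.

## 4 Proofs

We treat both models together. We first present the two ingredients, which are estimates on the scores and approximations of product measures on the slice $\{|\xi|=K\}$. We then describe the posterior and prove the achievability and converse statements. Unless stated otherwise, the labels are uniform on the slice.

### 4.1 Distribution of the scores

In the SBM the rate functions are
$$
J_1(\tau)=J_0(-\tau)=\frac{a+b}2-\sqrt{\tau^2+ab}+\tau\log\frac{\tau+\sqrt{\tau^2+ab}}a,\qquad\tau\in\mathbb R,
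$$
and $\tau_0=0$. Let $\kappa=2$ in the SBM and $\kappa=1$ in the PDS, and let $\beta=\log\frac{p(1-q)}{q(1-p)}$. Define
$$
N_{1,t}=KP_1(t),\qquad N_{0,t}=(n-K)P_0(t),\qquad N_t=N_{0,t}+N_{1,t}.
$$
Then $N_{1,t}/N_{0,t}=e^{\beta(t-t_*)}$ for some $t_*=\tau_0\log n+O(1)$. For all integers $t$, put
$$
\pi_t=\frac1{1+e^{-\beta(t-t_*)}},\qquad\varepsilon_t=\pi_t(1-\pi_t)\asymp e^{-|\beta||t-t_*|}.
$$
Set $t_0=\lfloor t_*\rfloor$ and $N=N_{t_0}$.

Let $\Lambda$ be the set of possible scores with $|t|\le C_0\log n$. We choose $C_0$ so large that all degrees and all $|Z_i|$ are at most $C_0\log n$ with probability $1-n^{-10}$. Stirling's formula gives, uniformly for $t=\tau\log n\in\Lambda$,
$$
N_{x,t}=n^{1-J_x(\tau)+o(1)},\qquad N_t\varepsilon_t=n^{1-M(\tau)+o(1)},\qquad N\asymp\frac{n^{1-I}}{\sqrt{\log n}}.\tag{3}
$$

Call $t$ *central* if $|t-t_0|\le\gamma\log n$, for a small constant $\gamma>0$. At central levels, $P_x(t)\le n^{-c}$ and the ratios $P_x(t+1)/P_x(t)$ are bounded away from $0$, $1$ and $\infty$. At the other levels, $\varepsilon_t\le n^{-c}$. Since $P_0$ and $P_1$ are log-concave,
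$$
\sum_tN_t\varepsilon_t\asymp\sum_t\min(N_{0,t},N_{1,t})\asymp N.\tag{4}
$$

Deleting boundedly many summands from the binomials changes $P_x(t)$, $t\in\Lambda$, by a factor $1+n^{-1+o(1)}$. This yields the following fact.

**(F)** Given the labels and the edges inside a bounded set of vertices, the scores of these vertices are independent. Each is a bounded shift of a variable whose law on $\Lambda$ is $(1+n^{-1+o(1)})P_{\xi_i}$.

The *type* of vertex $i$ is $(\xi_i,D_i)$. The vertex is *atypical* if $J_{\xi_i}(D_i/\log n)\ge I/2$, and *typical* otherwise.

**Lemma 1.** *Let $t=\tau\log n$ and $t'=\tau'\log n$ belong to $\Lambda$.*

*(a) For $F=D$ or $F=Z$, the quantities*
$$
\mathbb E\big|\#\{i:\xi_i=x,F_i=t\}-N_{x,t}\big|,\qquad\mathbb E\Big|\#\{i:\xi_i=x,F_i\le t\}-\sum_{s\le t}N_{x,s}\Big|
$$
*are at most $n^{o(1)}\sqrt{N_{x,t}}+n^{-1}$. For central $t$, the factor $n^{o(1)}$ may be replaced by a constant.*

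*(b) The number of ordered edges with types $(x,t),(x',t')$ has mean at most $n^{1-J_x(\tau)-J_{x'}(\tau')+o(1)}$. If $\tau,\tau'$ converge to interior points of the domain where $J_x(\tau)+J_{x'}(\tau')<1$, this number is w.h.p. of order $N_{x,t}N_{x',t'}\log n/n$.*

*(c) There is a constant $L_0$ such that w.h.p. no vertex has more than $L_0$ atypical neighbors.*

*Proof.* (a) Two scores share one edge variable. By (F), the indicators that two vertices have type $(x,t)$ have covariance at most $n^{-1+o(1)}P_x(t)^2$. The first count therefore has mean square deviation at most $N_{x,t}(2+n^{o(1)}P_x(t))$. For the second count, sum the resulting bounds over the side of $t$ that lies away from the mode of $P_x$. There are $O(\log n)$ terms in $\Lambda$, and they decay geometrically if $t$ is central.

(b) The mean follows from (F). In the second moment, pairs of edges with a common vertex contribute $O(\log n)$ times the mean, plus $o(1)$. By (F), disjoint pairs contribute $1+o(1)$ times the squared mean, because every additional edge among four vertices costs $n^{-1+o(1)}$. Apply Chebyshev's inequality.

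(c) By (F), the failure probability is at most $n(C\log n)^{L_0}n^{-cL_0}$. ∎

For $z\in(\mathbb Z\cup\{\pm\infty\})^n$, let $\nu_z=\bigotimes_i\mathrm{Bern}(\pi_{z_i})$. The posterior given $Z$ is $\nu_Z$ conditioned on the slice. In the SBM, every statement about posteriors refers to the images of the measures on unordered partitions. Passing to these images does not increase total variation.

For a signed measure $f$ on $\{0,1\}^n$, define
$$
\|f\|_K=\sqrt N\sum_{|\xi|=K}|f(\xi)|.
$$
We use Platonov's local limit theorem (see [17]). If $S$ is a sum of independent Bernoulli variables with variance $\sigma^2$, then
$$
\sup_{k\in\mathbb Z}\Big|\sigma\,\mathbb P\{S=k\}-\frac1{\sqrt{2\pi}}e^{-(k-\mathbb ES)^2/(2\sigma^2)}\Big|\le\frac C\sigma.\tag{5}
$$

We compare score vectors by the transport distance
$$
d(y,z)=\sum_{t\in\mathbb Z}(w_t+w_{t+1})\,\big|\#\{i:y_i\le t\}-\#\{i:z_i\le t\}\big|,
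$$
where
$$
w_t=\frac{\varepsilon_t}{\sqrt{1+N_t\varepsilon_t}}\asymp\min\Big\{\varepsilon_t,\sqrt{\varepsilon_t/N_t}\Big\}.
$$
Call $z$ *regular* if it has at least $N_t/2$ entries equal to $t$ whenever $N_t\varepsilon_t\ge1$.

**Lemma 2.** *Suppose $I<1$. Then $D$ and $Z$ are w.h.p. regular, and $\|\nu_Z\|_K$ is bounded away from zero in probability. Moreover, the labeled graph can be coupled with $Z$ so that $d(D,Z)\to0$ in probability.*

*Proof.* If $N_t\varepsilon_t\ge1$, then $N_t\ge n^c$, so regularity follows from Lemma 1(a). The variable $\sum_i\pi_{Z_i}$ has mean $K$ and, by (4), variance $O(N)$. Also $\sum_i\varepsilon_{Z_i}$ is of order $N$ in probability. Hence (5) gives the claim on $\|\nu_Z\|_K$.

Discard the event that some score lies outside $\Lambda$. By Lemma 1(a) and $w_t\sqrt{N_t}\le\sqrt{\varepsilon_t}$, the terms of $d(D,Z)$ with $|t-t_0|>h$ have total expectation $O(e^{-ch})+o(1)$ under any coupling. It remains, for fixed $h$, to couple the other cumulative counts to within $o(\sqrt N)$. We use the characteristic function form of Stein's method [19].

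Fix the labels. Up to an additive constant, a linear combination of these counts is $W=\sum_jf_j$, where $f_j=f(\xi_j,D_j)$ is bounded and is nonzero with probability $O(N/n)$. Let $W_j$ be the same sum over the vertices other than $j$, computed in $G-j$. It is independent of $f_j$. The difference $W-f_j-W_j$ involves only neighbors of $j$ whose score in $G-j$ is $t_0+O(1)$. Thus
$$
\mathbb E\big[|f_j|\,|W-f_j-W_j|\big]=O\big((N/n)^2\log n\big),\qquad\mathbb E|W-W_j|=O\big((N/n)\log n\big).
$$
Put $\chi(s)=\mathbb Ee^{\mathrm isW}$ and $\ell(s)=\sum_j\mathbb E(e^{\mathrm isf_j}-1)$. Then
$$
\chi'(s)=\ell'(s)\chi(s)+O(|s|N^2\log n/n).
$$
For $s=O(N^{-1/2})$ the real part of $\ell$ is bounded, and integration gives $\chi(s)=e^{\ell(s)}+o(1)$. The same calculation applies to $Z$, and by (F) it changes $\ell(s)$ by $o(1)$.

The two count vectors, centered by the same constants and divided by $\sqrt N$, are tight and have asymptotically equal characteristic functions. Their Prokhorov distance therefore vanishes. By Strassen's theorem [18] they can be coupled with difference tending to zero in probability. Finally, let $h\to\infty$ slowly. ∎

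### 4.2 Product measures and random permutations

It is enough to match posteriors up to a random relabeling of the vertices.

**Lemma 3.** *Let $\mathcal E,\mathcal F\in\{\mathcal G,\mathcal Z\}$ have observations $X,Y$ and posteriors $\mathsf P_X,\mathsf Q_Y$. For any coupling of the marginal laws of $X$ and $Y$ with a random permutation $\Pi$,*
$$
\delta(\mathcal E,\mathcal F)\le\mathbb E\,\mathrm{TV}\big(\mathbb E[\Pi\mathsf P_X\mid Y],\mathsf Q_Y\big).
$$

*Proof.* Given $X$, draw $(Y,\Pi)$ from the coupling and output $\Pi^{-1}Y$. The right side is the distance between the law of $(\Pi\xi,Y)$ and the joint law under $\mathcal F$. The pair $(\xi,\Pi^{-1}Y)$ lies in the same permutation orbit as $(\Pi\xi,Y)$. Precede the kernel by a uniform relabeling, and undo that relabeling afterwards. Both joint laws are then invariant, so their distance equals the distance between the laws of their orbits. By transitivity, the error is the same for every $\xi$. ∎

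The next lemma hides a changed coordinate among exchangeable ones. This idea goes back to Hannan and Robbins [13]; see also [12].

**Lemma 4.** *Suppose $I<1$ and $z$ is regular. For every $y$ there is a random permutation $\Pi$ with $\|\mathbb E\Pi\nu_z-\nu_y\|_K\lesssim d(y,z)$.*

*Proof.* Write $d=d(y,z)$. The multiplicities of $t$ in $y$ and $z$ differ by at most $d/w_t$. In particular, $y$ has at least $N/4$ entries equal to $t_0$ unless $d\gtrsim\sqrt N$. By (5), $\|\nu_y\|_K\lesssim1+d$ and $\|\nu_z\|_K\lesssim1$. We may therefore assume that $d$ is below a small constant and, by continuity, that $y$ is finite.

If $N_t\varepsilon_t\ge1$, then $w_t\ge1/(2N_t)$, so $y$ has at least $N_t/4$ entries equal to $t$. Set aside $\lfloor N/8\rfloor$ entries equal to $t_0$ in both vectors. Match the surplus entries of $z$ to those of $y$ in increasing order, and move them to their destinations one at a time, by unit steps. The number of steps between $t$ and $t+1$ is the difference of the cumulative counts at $t$.

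Suppose an entry steps from $s$ to $t=s\pm1$, after which $v$ of the remaining entries equal $t$. Permute these $v$ coordinates uniformly. The density of the permuted old measure with respect to the new one is an average of $v$ independent variables. Each has mean one and variance $(\pi_s-\pi_t)^2/\varepsilon_t\lesssim\varepsilon_t$. The total variation error is also at most $|\pi_s-\pi_t|$. Hence it is
$$
O\big(\min\{\varepsilon_t,\sqrt{\varepsilon_t/v}\}\big)=O(w_t),
$$
because $v\ge N_t/8$ whenever $N_t\varepsilon_t\ge1$.

The errors sum to $O(d)$. The sum of the coordinates set aside is independent of the rest and has atoms of size $O(N^{-1/2})$. This turns the total variation bound into the same bound for $\|\cdot\|_K$. ∎

For a product measure $\nu$, let $\mathcal D(f)=\sum_i\mathbb E_\nu\mathrm{Var}_i(f)$, where $\mathrm{Var}_i$ is the variance in coordinate $i$. The Efron–Stein inequality states that $\mathrm{Var}_\nu(f)\le\mathcal D(f)$.

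**Lemma 5.** *Suppose $f$ is symmetric in $v$ coordinates that have a common parameter in $[c,1-c]$ under $\nu$. Then*
$$
\mathbb E_\nu\big[f^2\mathbf 1\{|\xi|=K\}\big]\lesssim v^{-1/2}\big(\mathbb E_\nu f^2+\mathcal D(f)\big).
$$

*Proof.* Condition on the other coordinates. Then $f$ is a function $h$ of a binomial variable with mass function $B$ and mode $s_0$, and the slice selects at most one value $s$. Put
$$
\Delta=\sum_u\min\{B(u),B(u+1)\}\,(h(u+1)-h(u))^2.
$$
The $v$ coordinates contribute at least a constant times $v\Delta$ to the conditional version of $\mathcal D(f)$. By Cauchy–Schwarz and log-concavity,
$$
B(s)(h(s)-h(s_0))^2\le\Delta\sum_u\frac{B(s)}{B(u)}\le\Delta\sum_u\frac{B(s_0+s-u)}{B(s_0)}\lesssim\sqrt v\,\Delta,
$$
where $u$ runs between $s_0$ and $s$. Averaging over the $\lceil\sqrt v\rceil$ values of $s$ nearest $s_0$ gives $h(s_0)^2\lesssim\mathbb Eh^2+v\Delta$. Hence $B(s)h(s)^2\lesssim v^{-1/2}(\mathbb Eh^2+v\Delta)$ for every $s$. Now average over the other coordinates. ∎

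### 4.3 The posterior of the graph

In this subsection and the next, $(\zeta,G)$ is a labeled sample from the model, and scores and types are computed from $\zeta$. For another label vector $\xi$, put
$$
T=\{i:\xi_i\ne\zeta_i\},\qquad\eta_i=\mathbf 1\{i\in T\},\qquad\phi_i=\nu_D(i\in T).
$$
For a vertex of type $(x,\tau\log n)$, (3) gives
$$
\phi_i=n^{J_x(\tau)-M(\tau)+o(1)}.\tag{6}
$$
Expanding the log-likelihood around $\zeta$ shows that, on the slice, the posterior given $G$ is proportional to $\nu_D(\xi)e^{Q_E(\xi)}$, where
$$
Q_{E'}(\xi)=\kappa\beta\sum_{ij\in E'}(\xi_i-\zeta_i)(\xi_j-\zeta_j),\qquad E'\subset E.
$$

Let $\mathcal T_L$ be the set of $\xi\in\{0,1\}^n$ for which no vertex has more than $L$ neighbors in $T$. This set is closed under shrinking $T$. Consequently $Q_{E'}$ is $\kappa|\beta|L$-Lipschitz on $\mathcal T_L$ in Hamming distance. Extend it from $\mathcal T_L$ to the cube with the same Lipschitz constant. Using this extension, let $\mu_{E'}$ be the probability measure on the cube proportional to $\nu_De^{Q_{E'}}$. Write $\mu=\mu_E$.

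**Lemma 6.** *For a large constant $L$, the following hold w.h.p., for all $E'\subset E$.*

*(a) Under $\mu_{E'}$, the odds of each label given all the others are within a constant factor of its odds under $\nu_D$. Moreover, $\mu_{E'}(B\subset T)\le\prod_{i\in B}C\phi_i$ for every set $B$, and $\mu_{E'}(\mathcal T_{L-1}^c)\le n^{-10}$.*

*(b) The posterior given $G$ is within $o(1)$ in total variation of $\mu(\,\cdot\mid\mathcal T_L,\ |\xi|=K)$.*

*(c) If $I<1$ and $i\ne j$, then $\mu_{E'}(i,j\in T,\ \mathcal T_{L-1},\ |\xi|=K)\le n^{o(1)}\phi_i\phi_j/\sqrt N$.*

*Proof.* (a) The first two claims follow from the Lipschitz property. By (6), typical vertices have $\phi_i\le n^{-I/2+o(1)}$. A vertex with $L$ neighbors in $T$ has at least $L-L_0$ typical ones among them. A union bound gives probability at most $n^{1-(L-L_0)I/2+o(1)}$.

(b) We use a core argument of the kind found in [6]. Draw $\xi$ from the posterior, independently of $\zeta$ given $G$. Then $(\xi,G)$ is also a sample from the model. By [10, Theorem 5], a graph with independent edges of probability $O(\log n/n)$ satisfies $\|A-\mathbb EA\|\lesssim\sqrt{\log n}$ w.h.p.

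The mean adjacency matrices under $\xi$ and $\zeta$ are therefore within $O(\sqrt{\log n})$ in spectral norm. Up to diagonal terms, their difference is a multiple of order $\log n/n$ of $uu^\top-u'u'^\top$, where $u,u'$ are the two label vectors (written with signs in the SBM). It follows that $|T|=o(n)$, after complementing $\xi$ if necessary in the SBM.

Let $T_0$ consist of the vertices of $T$ that are typical under both labelings. The compact sets $\{J_0\le I/2\}$ and $\{J_1\le I/2\}$ are disjoint, so the two scores of a vertex in $T_0$ differ by at least $c\log n$. By Lemma 1(c) for both labelings, such a vertex has at least $(c/\kappa)\log n-2L_0$ neighbors in $T_0$. But the average degree inside $T_0$ is at most $C\sqrt{\log n}+|T_0|\max(p,q)=o(\log n)$. Thus $T_0$ is empty, and $\xi\in\mathcal T_{2L_0}$ w.h.p.

In the SBM, at most one representative of a partition lies in $\mathcal T_L$ once some degree exceeds $2L$. The claim follows by Markov's inequality.

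(c) Choose greedily $Nn^{-o(1)}$ vertices other than $i,j$, with score $t_0$ and at pairwise distance at least three. Condition on all other labels, in a way compatible with $\mathcal T_{L-1}$. Every completion then lies in $\mathcal T_L$. The chosen labels are conditionally independent, with parameters bounded away from zero and one. Apply (5) and (a). ∎

### 4.4 Proofs of achievability

Suppose first that $I\ge1$, so that $N\to0$. By (4), $\sum_i\phi_i\to0$ in probability, and Lemma 6 shows that the posterior given $G$ concentrates on the truth. Rounding the numbers $\pi_{Z_i}$ also recovers the truth, with error probability $O(N)$. Both deficiencies therefore vanish.

From now on $1/3<I<1$. Couple $(\zeta,G)$ and $Z$ as in Lemma 2. Since $\|\nu_Z\|_K$ is bounded away from zero in probability, an approximation of $\nu_Z$ or of its permutations to within $o(1)$ in $\|\cdot\|_K$ gives an $o(1)$ total variation approximation after conditioning on the slice.

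*Proof of achievability in Theorems 2 and 4.* Let $V_t=\{i:D_i=t\}$ and $v_t=|V_t|$. Let $\bar\mu$ be $\mu$ averaged over the permutations that preserve every $V_t$. We claim that w.h.p.
$$
\|\bar\mu-\nu_D\|_K\to0.\tag{7}
$$
Given (7), Lemma 4 carries $\nu_D$ to $\nu_Z$, and Lemmas 6(b) and 3 yield $\delta(\mathcal G,\mathcal Z)\to0$. The kernel obtains $\zeta$ by sampling from the posterior given $G$.

Let $r=d\bar\mu/d\nu_D$. Squared Hellinger distance is bounded by $\chi^2$ divergence, so
$$
\mathcal D(\sqrt r)\le\sum_t\sum_{i\in V_t}\frac{\mathbb E_{\bar\mu}\big(\bar\mu(\xi_i=1\mid\xi_{-i})-\pi_t\big)^2}{\varepsilon_t}.\tag{8}
$$
Fix a nonempty $V_t$, and for $j\in V_t$ put $e_j=\mu(\xi_j=1\mid\xi_{-j})-\pi_t$. By Lemma 6(a), $|e_j|\lesssim\varepsilon_t$. On $\mathcal T_{L-1}$, we have $e_j=0$ unless $j$ has a neighbor in $T$. Let $a_t$ be the number of vertices of $V_t$ with such a neighbor.

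Draw $\xi\sim\mu$ and an independent uniform vertex $U\in V_t$. Let $S$ list the sums of the labels over the classes, omitting $U$. The numerator in (8) equals $\mathbb E(\mathbb E[e_U\mid S])^2$.

Let $x$ be the likelier value of $\mathrm{Bern}(\pi_t)$, and let $v'=\#\{j\in V_t:\xi_j=x\}$. The variables $e_U$ and $S$ are determined by $(U,\xi_{-U})$, given which $\xi_U=x$ has probability at least $c$. Therefore
$$
|\mathbb E[e_U\mid S]|\lesssim\mathbb E\big[|e_U|\mathbf 1\{\xi_U=x\}\mid S\big].
$$
Since $S$ is also determined by $(\xi,\xi_U)$, Jensen's inequality gives
$$
\mathbb E(\mathbb E[e_U\mid S])^2\lesssim\mathbb E_\mu\frac{\big(\sum_{j\in V_t}|e_j|\big)^2}{v_t\max(v',1)}.
$$
By Lemma 6(a), $v'$ dominates $\mathrm{Binom}(v_t,c)$. Hence $\max(v',1)\ge v_t/\log^2n$ except with probability $n^{-10}$, and
$$
\mathcal D(\sqrt r)\lesssim\log^2n\sum_t\frac{\varepsilon_t\,\mathbb E_\mu a_t^2}{v_t}+n^{-5}.
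$$

Put $b_t=\sum_{j\in V_t}\sum_iA_{ij}\phi_i$. Lemma 6(a) and the degree bound give $\mathbb E_\mu a_t^2\lesssim b_t^2+b_t\log n$. By Lemma 1, (6) and Markov's inequality, w.h.p. every nonempty class satisfies $b_t\le N_tn^{-I+o(1)}$ and $v_t\ge N_tn^{-o(1)}$. Using (4),
$$
\mathcal D(\sqrt r)\le n^{o(1)}\sum_{t\in\Lambda}\varepsilon_t\big(N_tn^{-2I}+n^{-I}\big)\le n^{1-3I+o(1)}+n^{-I+o(1)}\to0.
$$

Let $f=\sqrt r-1$. Then $\mathbb E_{\nu_D}f^2\le2\,\mathrm{Var}(\sqrt r)\le2\mathcal D(f)$. Lemma 5, applied to the class $V_{t_0}$, gives $\|f^2\nu_D\|_K\to0$. Since $|r-1|\le2|f|+f^2$ and $\|\nu_D\|_K\lesssim1$, Cauchy–Schwarz proves (7). ∎

*Proof of achievability in Theorems 3 and 5.* Assume $g>1$, which implies $I>1/3$. We approximate $\mu$ by a mixture of product measures $\nu_y$ with $d(y,D)$ small.

Let $R=e^{\kappa|\beta|}$. An edge $ij$ contributes the factor $R^{-\eta_i\eta_j}$ to $e^{Q_E}$ if $(\zeta_i,\zeta_j)$ is repulsive. Otherwise it contributes $R^{\eta_i\eta_j}$, and we call it attractive.

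Consider a repulsive edge with types $(x,\tau\log n)$ and $(x',\tau'\log n)$. *Drop* it if $M(\tau)+M(\tau')\ge g$. Otherwise, by (2), its ends can be named $i,j$ so that
$$
2J_x(\tau)+M(\tau')\ge g,\tag{9}
$$
and we *charge* the edge to $j$. In that case $2J_x(\tau)>M(\tau)\ge I$, so $i$ is atypical. Each vertex is therefore charged at most $L_0$ times.

*Dropping edges.* Let $E'$ be the set of edges not dropped, and let $\mu'=\mu_{E'}$. By Lemma 1(b) and (6), the sum of $\phi_i\phi_j$ over the dropped edges is w.h.p. at most $n^{1-g+o(1)}$.

Let $\mathcal B$ be the event that a dropped edge has both ends in $T$, or that $\xi\notin\mathcal T_{L-1}$. By Lemma 6(a) and (c), the restrictions of $\mu$ and $\mu'$ to $\mathcal B$ have vanishing mass and vanishing norm $\|\cdot\|_K$. Outside $\mathcal B$ the two measures are proportional. Hence
$$
\|\mu-\mu'\|_K=o(1)\,(1+\|\mu'\|_K).\tag{10}
$$

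*Splitting the remaining edges.* In the spirit of the Edwards–Sokal coupling [8], use the following identities for an attractive edge and for an edge charged to $j$:
$$
R^{\eta_i\eta_j}=1+(R-1)\eta_i\eta_j,\qquad R^{-\eta_i\eta_j}=R^{-\eta_j}+(1-R^{-1})(1-\eta_i)\eta_j.\tag{11}
$$
Expand the product over $E'$, and let $W$ be the set of edges for which the second term is selected. A second term fixes the labels of both ends, which amounts to giving them infinite scores. The factor $R^{-\eta_j}$ changes the score of $j$ as if the label of $i$ had been flipped. In particular, the shifted score is still a possible score.

Each nonzero term of the expansion, multiplied by $\nu_D$, is thus a positive multiple of some $\nu_{y(W)}$. This defines a joint law of $(W,\xi)$ under which $\xi\sim\mu'(\,\cdot\mid\mathcal T_L)$, and $\xi$ given $W$ has law $\nu_{y(W)}(\,\cdot\mid\mathcal T_L)$.

The Efron–Stein inequality for the indicator of $\mathcal T_L$ gives
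$$
1-\nu_y(\mathcal T_L)\le n\,\nu_y(\mathcal T_{L-1}^c\mid\mathcal T_L).
$$
Averaging over $W$ and using Lemma 6(a), we obtain
$$
\|\mu'-\mathbb E_W\nu_{y(W)}\|_K\le n^{-8}.\tag{12}
$$

*The cost of the splitting.* Between the means of $P_0$ and $P_1$ we have $N_t\ge n^{1-I-o(1)}$. Beyond the means, $\varepsilon_t$ is at most $n^{-I+o(1)}$ and decays geometrically. Since $I>(1-I)/2$, it follows that $\sum_tw_t\le n^{o(1)}/\sqrt N$. This bounds, up to a constant, the cost in $d$ of making one score infinite. All other shifts are bounded, so
$$
d(y(W),D)\le n^{o(1)}\Big(\sum_{ij\text{ charged to }j}\sqrt{\varepsilon_{D_j}/N_{D_j}}+\frac{|W|}{\sqrt N}\Big).
$$

We bound the expectation using Lemma 1(b), Lemma 6(a) and (6). There are only $O(\log^2n)$ pairs of types, so each pair may be treated separately.

- The first sum contributes at most $n^{(1-2J_x(\tau)-M(\tau'))/2+o(1)}$, which is at most $n^{(1-g)/2+o(1)}$ by (9).
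- A charged edge belongs to $W$ only if $j\in T$. These edges contribute at most $n^{1-J_x(\tau)-M(\tau')-(1-I)/2+o(1)}$. By (9) and $M\ge I$, this is also at most $n^{(1-g)/2+o(1)}$.
- An attractive edge belongs to $W$ only if both ends lie in $T$. These edges contribute at most $n^{1-2I-(1-I)/2+o(1)}=n^{(1-3I)/2+o(1)}$.

All three bounds vanish. With Lemma 2, we conclude that $\mathbb E_Wd(y(W),Z)\to0$ in probability.

Draw $W$, and then draw the permutation $\Pi$ of Lemma 4 for $z=Z$ and $y=y(W)$. By (12) and (10),
$$
\big\|\mathbb E[\Pi\nu_Z\mid Z,\zeta,G]-\mu\big\|_K\to0
$$
in probability. Lemmas 6(b) and 3 give $\delta(\mathcal Z,\mathcal G)\to0$.

In the SBM, interchanging $a$ and $b$ changes neither $g$ nor $\mathcal Z$. Together with the achievability part of Theorem 2, this proves the equivalence of all three experiments. ∎

### 4.5 Proofs of the converses

Let the source be $\mathcal G$, $\mathcal G^-$ or $\mathcal Z$, with observation $X$. In the last case we disclose the global sign, which can only help. Let $Y$ be the output of an arbitrary kernel.

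Write $F_i$ for the source score. It equals $D_i$, $-D_i$ or $Z_i$, respectively, with $D_i$ computed in the source graph from the true labels. Lemma 1(a) applies to $F$ in each case. Define the target score $F_i'$ from $(\xi,Y)$ in the same way. Let $\Gamma$ be the union of the graphs among $X$ and $Y$.

A *block* $B$ is a vertex or an ordered edge of $\Gamma$. Given the labels outside $B$, define a law $\pi_B$ on $\{0,1\}^B$ by the rule that changing $\xi_i$ from $0$ to $1$ multiplies the weight by $e^{\beta(F_i-t_*)}$. The next lemma conditions on separated blocks, as in Besag's coding method [3].

**Lemma 7.** *Consider a family of blocks of one size, determined by $(X,Y)$. For each block let $\mathcal A_B$ be an event determined by $X$, $Y$ and the labels of the $\Gamma$-neighbors of $B$ outside $B$. Fix a pattern $u$ and a constant $\alpha>0$, and put*
$$
S=\sum_B\mathbf 1\{\mathcal A_B,\ \xi_B=u\},\qquad\bar S=\sum_B\mathbf 1\{\mathcal A_B\}\,\pi_B(u).
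$$
*Then w.h.p. either $\Gamma$ has a degree above $\log^2n$, or $|S-\bar S|\le\alpha\bar S+\log^7n$.*

*Proof.* First let the labels be independent $\mathrm{Bern}(K/n)$ variables. Let $\Omega$ be the event $\big||\xi|-K\big|\le n^{2/3}$, so that $\mathbb P(\Omega^c)\le e^{-n^{1/3}}$. On $\Omega$, Bayes' formula shows that the probability of $\xi_B=u$, given $X$, $Y$ and all other labels, is $(1+o(1))\pi_B(u)$ uniformly. Indeed, $Y$ is independent of $\xi$ given $X$, and the only correction to the odds is a factor $\big(\frac{1-p}{1-q}\big)^{O(n^{2/3})}$.

Under the degree bound, split the blocks into $O(\log^4n)$ groups, each consisting of disjoint, nonadjacent blocks. For one group, reveal all labels outside its blocks. This determines its events $\mathcal A_B$ and laws $\pi_B$. Then reveal its blocks in turn.

By Doob's maximal inequality, the conditional probability of $\Omega^c$ stays below $e^{-n^{1/4}}$, except with probability $n^{-\omega(1)}$. While it does, the next block has pattern $u$ with conditional probability $(1+o(1))\pi_B(u)+O(e^{-n^{1/4}})$.

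If $S'$ is a sum of adapted indicators and $V'$ is the sum of their conditional probabilities, then $\exp\{sS'-(e^s-1)V'\}$ has mean at most one for every real $s$. Use a small $s$ of each sign. Within the group this gives the desired estimate with additive error $\log^2n$ and failure probability $n^{-\omega(1)}$.

Sum over the groups. Finally, condition on $|\xi|=K$, which has probability at least $1/(n+1)$. ∎

For $\lambda\ge1$, say that a score vector $F$ is *$\lambda$-accurate at $t$* if
$$
\Big|\#\{i:\xi_i=x,F_i\le t\}-\sum_{s\le t}N_{x,s}\Big|\le\lambda\sqrt{N_{x,t}},\qquad x=0,1.
$$
A kernel that preserves accuracy has to preserve almost every individual score.

**Lemma 8.** *Suppose $N_t\varepsilon_t\ge n^c$. The following implication holds w.h.p. If $F$ and $F'$ are $\lambda$-accurate at $t$ and $\Gamma$ has degrees at most $\log^2n$, then $F_i$ and $F_i'$ lie on opposite sides of $t+\frac12$ for at most $C\lambda\sqrt{N_t/\varepsilon_t}$ vertices.*

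*Proof.* Take $\beta>0$; the other case is symmetric. Apply Lemma 7 to the events $\{F_i\le t<F_i'\}$ and $\{F_i'\le t<F_i\}$ with pattern $x$. Call the resulting quantities $S_x^+,\bar S_x^+$ and $S_x^-,\bar S_x^-$. Accuracy gives $|S_x^+-S_x^-|\le2\lambda\sqrt{N_{x,t}}$. With $\theta=\pi_t/(1-\pi_t)$, the definition of $\pi_B$ gives
$$
\bar S_1^+\le\theta\bar S_0^+,\qquad\theta\bar S_0^-\le e^{-\beta}\bar S_1^-.
$$
Put $H=\lambda\sqrt{N_{1,t}}+\theta\lambda\sqrt{N_{0,t}}+(1+\theta)\log^7n$. Chaining these relations yields
$$
\bar S_1^-\le(1+3\alpha)^2e^{-\beta}\bar S_1^-+CH.
$$
For small $\alpha$ we obtain $\bar S_1^-\lesssim H$, and then $\bar S_1^\pm,\ \theta\bar S_0^\pm\lesssim H$. The total count is $O(H/\pi_t)$, which is $O(\lambda\sqrt{N_t/\varepsilon_t}+\log^7n/\varepsilon_t)$. The first term dominates. ∎

In each converse we find an event for $(\xi,Y)$ whose probability tends to one under the target and to zero under every kernel. This forces the deficiency to tend to one.

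*Proof of the converse in Theorems 2 and 4.* Let $I\le1/3$, with source $\mathcal G$ and target $\mathcal Z$. Put $\lambda=(\log n)^{1/8}$. The event is that $Y$ is $\lambda$-accurate at $t_0-1,\dots,t_0+\kappa$. By Lemma 1(a), it holds w.h.p. under the target. In the SBM we ask this of $Y$ or of $-Y$, and apply the argument below to each.

Suppose the event holds for the output of a kernel. We discard further events of vanishing probability. By Lemma 8,
$$
\#\{i:D_i\in\{t_0,t_0+\kappa\},\ Y_i\ne D_i\}\lesssim\lambda\sqrt N.\tag{13}
$$
By Lemma 1(b), the number of ordered edges with both ends of type $(0,t_0)$ is of order $H=N^2\log n/n$. By (3),
$$
\frac H{\lambda\sqrt N}\asymp n^{(1-3I)/2}(\log n)^{1/8}\to\infty.
$$
Vertices with score $t_0$ are atypical, so each vertex has at most $L_0$ such neighbors. By (13), almost all of these edges $(i,j)$ therefore have $Y_i=t_0$.

Let $\mathcal A_{ij}$ be the event that $Y_i=t_0$ and that both source scores would equal $t_0$ under the pattern $(\xi_i,\xi_j)=(0,0)$. On this event all four patterns have comparable $\pi_B$-probabilities. By Lemma 7, at least $cH$ ordered edges satisfy $\mathcal A_{ij}$ and have pattern $(0,1)$.

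Such an edge has $D_i=t_0+\kappa\ne Y_i$ and $D_j=t_0$. We obtain at least $cH/L_0$ distinct vertices $i$ of this kind, contradicting (13). ∎

*Proof of the converse in Theorems 3 and 5.* Let $g<1$, with target $\mathcal G$ and source $\mathcal Z$ or $\mathcal G^-$. The remaining case follows by interchanging $a$ and $b$.

Choose $\tau,\tau'$ in the interior of the domain and a repulsive pair $(x,x')$ for which all three terms of (2) are below $\min(1,3I)$. Abbreviate $m=m(\tau)$, $M=M(\tau)$, $m'=m(\tau')$ and $M'=M(\tau')$. We must have $J_x(\tau)=m$ and $J_{x'}(\tau')=m'$, since otherwise one of the terms is at least $3I$. Thus
$$
M+M'<1,\qquad2m+M'<1,\qquad M+2m'<1.\tag{14}
$$

Put $t=\lfloor\tau\log n\rfloor$ and $t'=\lfloor\tau'\log n\rfloor$. For an ordered edge $(i,j)$ of $Y$, let $\mathcal A_{ij}$ be the event that its target scores would be $(t,t')$ under the pattern $(x,x')$. Among the edges satisfying $\mathcal A_{ij}$, let $S$ count those with pattern $(x,x')$, and let $S^\dagger$ count those with patt'ern $(1-x,1-x')$. Set
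$$
\theta=\frac{N_{1-x,t}\,N_{1-x',t'}}{N_{x,t}\,N_{x',t'}}=n^{m+m'-M-M'+o(1)}.
$$

In a true sample of $\mathcal G$, flipping both ends of such an edge multiplies its weight by $\theta/R$, where $R=e^{\kappa|\beta|}$. Apply Lemma 1, and Lemma 7 with $\mathcal G$ itself as the source. For any fixed $\alpha>0$, the target satisfies the following w.h.p.:

- Its degrees are at most $C_0\log n$.
- Its scores are $n^{o(1)}$-accurate at $t-1,t,t'-1,t'$.
- $S\ge n^{1-m-m'-o(1)}$ and $S^\dagger\le(1+\alpha)\theta S/R$.

The additive error of Lemma 7 is negligible here, because $\theta S\ge n^{1-M-M'-o(1)}$ grows polynomially.

Suppose these properties hold for the output of a kernel. By Lemma 8, at most $n^{(1+M)/2-m+o(1)}$ vertices have $F_i'=t\ne F_i$. By the last inequality in (14), this is polynomially smaller than $S$. The middle inequality gives the same conclusion at $t'$. Hence all but $o(S)$ of the edges counted by $S$ also have source scores $(t,t')$.

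Let $\mathcal A_{ij}'$ be $\mathcal A_{ij}$ together with the requirement that the source scores would be $(t,t')$ under the pattern $(x,x')$. On this event, flipping both ends multiplies the source weight by $\theta$, or by $\theta R$ if the source is $\mathcal G^-$ and contains the edge $ij$. Lemma 7, applied to $\mathcal A_{ij}'$ and both patterns, gives $S^\dagger\ge(1-\alpha)\theta S$. For small $\alpha$ this contradicts $S^\dagger\le(1+\alpha)\theta S/R$. ∎

## Appendix: The threshold function $g$

We first prove $2I<g<3I$ for the quantity (2), in either model. The first term is at least $2I$, with equality only at $\tau=\tau'=\tau_0$. There the other two terms equal $3I$. The minimum is attained, so $g>2I$.

For the upper bound, let $s_x=|J_x'(\tau_0)|>0$. Starting from $\tau_0$, move $\tau$ toward the zero of $J_x$ and $\tau'$ toward the zero of $J_{x'}$, at unit speed. If $x\ne x'$, the last two terms of (2) have derivatives $-s_x$ and $-s_{x'}$. If $x=x'$, choose $x$ with $s_x\ge s_{1-x}$. Both derivatives are then $s_{1-x}-2s_x<0$. The first term stays below $3I$ for a short time, so $g<3I$.

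We next derive (1). By symmetry take $a>b$, and write $J=J_1$. In the SBM, $m(\tau)=J(|\tau|)$ and $M(\tau)=J(-|\tau|)$. Since $g<3I$, a minimizer of (2) has $J_x(\tau)=m(\tau)$ and $J_{x'}(\tau')=m(\tau')$. The objective is then convex and symmetric in $(|\tau|,|\tau'|)$, so
$$
g=\min_{\tau\ge0}\max\{2J(-\tau),\ J(-\tau)+2J(\tau)\}.
$$
The constraint $\tau\ge0$ may be dropped, because the second term is at least $3I$ for $\tau<0$.

The difference of the two binomials is sufficient for the pair. Evaluating $\sum_tP_1(t)^sP_0(t)^{1-s}$ directly and through (3) therefore gives
$$
\psi(s):=\min_\tau\{sJ(\tau)+(1-s)J(-\tau)\}=\tfrac12\big(a+b-a^sb^{1-s}-a^{1-s}b^s\big),\qquad0\le s\le1.
$$
By the minimax theorem,
$$
g=\max_{0\le u\le1}\min_\tau\{(2-u)J(-\tau)+2uJ(\tau)\}=\max_{0\le u\le1}(2+u)\,\psi\Big(\frac{2u}{2+u}\Big).
$$
The substitution $s=2u/(2+u)$ yields (1). As $a/b\to1$, we have $\psi(s)/I\to4s(1-s)$. The maximum is then attained at $s=2-\sqrt2$, and $g/I\to16(3-2\sqrt2)$, which gives the constant in Remark 1.
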